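# Peeling Trajectories of EM: Learning Many Linear Regressions without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Expectation-Maximization (EM) algorithm for Mixed Linear Regression (MLR) with any number $k$ of components. For two symmetric components, EM is known to converge from a random start. For $k\ge3$, existing guarantees need a start close to the truth, usually supplied by a tensor method. We remove this requirement for any distinct regression vectors and almost all mixing weights. We construct a data-independent starting point from which unmodified EM with $k+1$ components converges to all $k$ regression vectors in the noiseless setting. EM reuses one sample of size $O(d)$, its iteration count does not depend on the dimension $d$, and the guarantee is stable under small noise. The proof determines the trajectory: EM repeatedly isolates the class farthest from the mean of the classes that remain. The starting point is specially scaled, and the constants are very large.

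## 1 Introduction

Mixtures of regressions describe data pooled from several populations whose labels are lost. We consider the model

$$y=\langle\theta^*_z,x\rangle+\sigma^*\varepsilon,\qquad \mathbb P(z=i)=\pi_i^*,\quad i=1,\dots,k, \tag{1}$$

in which $(x,y)\in\mathbb R^d\times\mathbb R$ is observed and the label $z$ is not. The likelihood is not concave, and the usual way to maximize it is EM [5, 6]. The E-step computes posterior label probabilities. The M-step solves one weighted least squares problem per component.

Can EM learn (1) on its own, or must another algorithm first locate the regression vectors? We show that for almost every noiseless mixture it can do so on its own.

**Related Works.** For two symmetric components, local convergence was proved in [1], convergence from a random start in [13], and minimax rates in [12]. Luo and Hashemi [15, 16] showed that the noiseless population iterates follow a cycloid, by reducing EM to a scalar recurrence. They list multiple components as a further direction, expecting it to require good initialization.

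For $k\ge3$, the guarantees for EM that we know are local. Kwon and Caramanis [11] and Ghosh [9] assume a suitable start. Yi, Caramanis and Sanghavi [19] obtain one for the hard-label variant by tensor decomposition, which needs linearly independent regression vectors. For Gaussian mixtures with three or more components, randomly initialized EM can fail [10], and extra components help under separation [20]. Mixtures of linear experts with well-separated covariate clusters are treated in [3]. In (1), the covariates carry no label information.

Other algorithms learn (1) without a warm start [7, 14], most recently in time polynomial in $d$ and $k$ [4]. They depend far better on $k$ than our result, which concerns EM itself.

Two ideas used below have precedents. Components are extracted one at a time in [14, 21] and inserted one at a time in greedy EM [18], always through an outer loop. The collapse of a fitted variance is a known degeneracy of EM [2]. Here the collapse happens on true classes, and the sequence of extractions arises within one ordinary run.

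**Contributions.**

- We derive a recurrence for components of small variance and use it to determine a population trajectory that recovers the classes in an explicit order (Theorem 4.1).
- We prove recovery of any number of regression vectors from $O(d)$ samples, without a warm start, sample splitting or linear independence (Theorem 5.1). To our knowledge this is the first guarantee for EM with $k\ge3$ that does not start near the truth.
- We show that random starts with no tuned parameters succeed with probability bounded below independently of $d$ (Corollary 5.4).

We do not prove that the customary start, with equal weights and variances, succeeds with high probability. Our constants are not explicit, and our starting point is not meant for floating-point use.

## 2 Problem Setup

**Notation.** We call the true components *classes* and the fitted ones *components*. A superscript $+$ denotes the next iterate. The projection onto $\operatorname{span}\{\theta_i^*\}$ is $P$, the Hausdorff distance is $d_H$, and $\hat{\mathbb E}$ is the average over $n$ i.i.d. samples.

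**Assumptions.** The variables $x\sim\mathcal N(0,I_d)$, $\varepsilon\sim\mathcal N(0,1)$ and $z$ are independent. Define

$$w_\ell=\sum_{i\ge\ell}\pi_i^*,\qquad m_\ell=\frac1{w_\ell}\sum_{i\ge\ell}\pi_i^*\theta_i^*,\qquad \tau_\ell^2=\frac1{w_\ell}\sum_{i\ge\ell}\pi_i^*\|\theta_i^*-m_\ell\|^2 .$$

These are the weight, slope and residual variance of one regression fitted to the noiseless classes $\ell,\dots,k$.

**Assumption 2.1 (No Ties).** For some $\Delta>0$ we have $\pi_i^*\ge\Delta$ and $\|\theta_i^*\|\le1/\Delta$, and the classes can be ordered so that
$$\|\theta_\ell^*-m_\ell\|\ge\|\theta_i^*-m_\ell\|+\Delta\qquad\text{for all }\ell<i\le k .$$

The assumption implies $\|\theta_i^*-\theta_l^*\|\ge\Delta$ for $i\neq l$. For any distinct regression vectors, it holds with some $\Delta$ for all weights outside finitely many hyperplanes. Indeed, classes $i,l\in S$ are equally far from the weighted mean of $S$ exactly when
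$$\sum_{j\in S}\pi_j^*\langle\theta_i^*-\theta_l^*,\ \theta_i^*+\theta_l^*-2\theta_j^*\rangle=0,$$
and the coefficient of $\pi_i^*$ is $-\|\theta_i^*-\theta_l^*\|^2\neq0$. Off these hyperplanes, repeatedly removing the farthest class gives the order. Equal weights are discussed in Remark 5.5.

**EM Updates.** Component $j$ has parameters $(\pi_j,\theta_j,\sigma_j)$ and *height* $H_j=\pi_j/\sigma_j$. Put
$$r_j=y-\langle\theta_j,x\rangle,\qquad f_j=H_je^{-r_j^2/2\sigma_j^2},\qquad \gamma_j=f_j\Big/\sum_lf_l .$$
The population update is
$$\pi_j^+=\mathbb E\gamma_j,\qquad \theta_j^+=(\mathbb E\gamma_jxx^\top)^{-1}\mathbb E\gamma_jyx,\qquad (\sigma_j^+)^2=\frac{\mathbb E\gamma_j(y-\langle\theta_j^+,x\rangle)^2}{\pi_j^+}. \tag{2}$$
The finite-sample update replaces $\mathbb E$ by $\hat{\mathbb E}$, with the same sample at every step.

**Initialization.** Let $k\ge2$ and fit $K\ge k+1$ components, so only an upper bound on $k$ is needed. We name them the *bulk* $b$, the *carrier* $0$, and the *probes* $j=1,\dots,K-2$. For large numbers $A,\Lambda$ and a unit vector $g$, start from

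$$\begin{array}{llll}
\text{carrier:}&\pi_0=e^{-\Lambda^2-\Lambda},&\theta_0=Ag,&\sigma_0=e^{-\Lambda^2},\\
\text{probe }j:&\pi_j=e^{-\Lambda^3},&\theta_j=Ag,&\sigma_j=\sigma_0\,(1-e^{-A^j})^{-1/2},\\
\text{bulk:}&\pi_b=1-\sum_{j\ne b}\pi_j,&\theta_b=0,&\sigma_b=1 .
\end{array}\tag{3}$$

The only condition on $g$ is that it be uninformative:
$$\|Pg\|\le1/A. \tag{4}$$
A uniformly random $g$ satisfies (4) with probability $1-O(e^{-cd})$. In any dimension, one can instead append an independent $\mathcal N(0,1)$ covariate and let $g$ be its coordinate vector.

**Trajectory-Relevant Quantities.** The *lead* of probe $j$ over the carrier is $\kappa_j=1-\sigma_0^2/\sigma_j^2$, and $\kappa_0=0$. Let $\mathbf n_i$ be the unit vector along $\theta_i^*-Ag$, and let $P_i^\perp=I-\mathbf n_i\mathbf n_i^\top$. For $\ell<k$, let $\mathbf p_\ell$ be the unit vector along $P_\ell^\perp(\theta_\ell^*-m_\ell)$, and put
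$$V_\ell=\frac{\|P_\ell^\perp(\theta_\ell^*-m_\ell)\|^2}{\tau_\ell^2},\qquad W_\ell=\frac{\|\theta_\ell^*-m_\ell\|^2}{\tau_\ell^2},\qquad W_\ell'=1\vee\max_{i>\ell}\frac{\|\theta_i^*-m_\ell\|^2}{\tau_\ell^2}.$$
Assumption 2.1 gives $1/W_\ell'-1/W_\ell\ge4\zeta$ for some $\zeta=\zeta(\Delta)>0$. By (4), $V_\ell=W_\ell-O(A^{-2})$. We always take $A$ so large that
$$1/V_\ell\le1/W_\ell+\zeta\le 1/W'_\ell-3\zeta\le1-3\zeta. \tag{5}$$

## 3 Population EM Updates

In Sections 3 and 4, $\sigma^*=0$. Population slopes stay in $\operatorname{span}\{g,\theta_1^*,\dots,\theta_k^*\}$, because the $\gamma_j$ do not depend on the orthogonal part of $x$. We may therefore take $d=k+1$.

Fix $K,k,\Delta,A$, and consider a sequence $\Lambda\to\infty$ along which $g$ and the mixture may vary. We pass to subsequences freely, so we assume they converge and write $V_\ell,W_\ell,W'_\ell$ for the limits. Put $L=\Lambda^3$. A quantity is *tiny* if its size is at most $e^{-cL}$ for some $c>0$. The symbol $\omega$ stands for any bound of the form $e^{-\Lambda^2+O(\Lambda)}$.

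**Definition 3.1 (States).** For a probe $j<k$, write $\mathbf e=\theta_j^*-\theta_j$.

- The bulk is *regular* if $\pi_b,\sigma_b\in[1/B,B]$ and $\|\theta_b\|\le B$, where $B=2/\Delta^2$. It is *settled at $\ell$* if $(\pi_b,\theta_b,\sigma_b)-(w_\ell,m_\ell,\tau_\ell)\to0$.
- The carrier is *parked* if $\sigma_0\asymp e^{-\Lambda^2}$, $e^{-O(\Lambda)}\le H_0=o(1)$ and $\|\theta_0-Ag\|\le\omega\sigma_0$.
- Probe $j$ is *parked* if $H_j=e^{-L+o(L)}$, $\|\theta_j-Ag\|\le\omega\sigma_0$, and $\kappa_j$ has a limit in $(0,1)$.
- Probe $j<k$ is *free* if $H_j$ is tiny, $H_j\ge e^{-O(L)}$, and
$$\sigma_0|\langle \mathbf e,\mathbf n_j\rangle|+|\langle \mathbf e,\mathbf p_j\rangle|=o(\sigma_j),\qquad\sigma_0\|\mathbf e\|=O(\sigma_j). \tag{6}$$
- Probe $j<k$ is *locked* if $H_j\ge e^{-O(L)}$ and both $\sigma_j$ and $\|\mathbf e\|/\sigma_j$ are tiny. It is *mature* if $1/H_j$ is also tiny.

A configuration is *admissible* if the bulk is regular, the carrier is parked, and each probe is parked, free or locked. It is *at stage $\ell<k$* if, in addition, the bulk is settled at $\ell$, the probes $j<\ell$ are mature, and the probes $j>\ell$ are parked. The *floor* of class $i$ is $D_i=H_i$ if probe $i$ is locked, and $D_i=0$ otherwise.

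The next four propositions each describe one EM step. They are proved in Appendix B.

**Proposition 3.2 (Recurrence Relation).** There are $\kappa_*>0$ and $C_1>1$, depending only on $\Delta$, with the following property. Take an admissible configuration in which at least two classes have bounded floors.

(a) The carrier stays parked. A parked probe with limiting lead $\kappa\le\kappa_*$ stays parked, and $\kappa/C_1\le\kappa^+\le C_1\kappa$.

(b) At stage $\ell$, if probe $\ell$ is parked with limiting lead $\kappa<1/V_\ell$, then it stays parked and
$$\kappa^+=V_\ell\,\kappa .$$

**Proposition 3.3 (Escape).** At stage $\ell$, let probe $\ell$ be parked with limiting lead at least $1/V_\ell$. Along a subsequence, it either becomes locked or becomes free with $\sigma_\ell^+\ge e^{-o(L)}$. In both cases $H_\ell^+\ge e^{-L-o(L)}$ and $\pi_\ell^+\le e^{-L/W_\ell+o(L)}$.

**Proposition 3.4 (Capture).**

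(a) At stage $\ell$, let probe $\ell$ be free or locked, with $H_\ell=e^{-hL+o(L)}$ and $h>0$. After one step it is locked, with $\pi_\ell^+\ge e^{-hL}$ and $\sigma_\ell^+\le e^{-\zeta hL}$. If it was locked with $\sigma_\ell\le e^{-sL+o(L)}$ for some $s>0$, then also $\sigma_\ell^+\le e^{-sL+o(L)}$.

(b) In an admissible configuration, a locked probe with $H_j\ge e^{-o(L)}$ is mature after one step. In particular, mature probes stay mature.

**Proposition 3.5 (Bulk Update).** In an admissible configuration, the following hold in probability on class $i$. If $D_i\to0$, then $\gamma_b\to1$. If $D_i\to\infty$, then $\gamma_i\to1$. Moreover, if two floors tend to zero, the bulk stays regular.

## 4 Population Level Analysis

Let $\mathcal H^t=\{\theta_j^t:\pi_j^t\ge\Delta/2K\}$ be the set of slopes with appreciable weight at time $t$. Put $j(i)=i$ for $i<k$ and $j(k)=b$.

**Theorem 4.1 (Peeling Trajectory).** Fix $K,\Delta$ and $A\ge A_0(\Delta)$. There is $T=O_\Delta(A^{k-1})$ such that the following holds for every $\epsilon>0$, all $\Lambda\ge\Lambda_0(K,\Delta,A,\epsilon)$, every mixture satisfying Assumption 2.1, and every $g$ satisfying (4).

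Along population EM started from (3), there are times $1=t_1<\dots<t_k\le T$ such that at time $t_\ell$:

- each probe $i<\ell$ is within $\epsilon$ of $(\pi_i^*,\theta_i^*,0)$;
- the bulk is within $\epsilon$ of $(w_\ell,m_\ell,\tau_\ell)$.

At time $t_k-1$ we have $\mathbb E[1-\gamma_{j(z)}]\le\epsilon$. For all $t\ge T$,
$$d_H(\mathcal H^t,\{\theta_1^*,\dots,\theta_k^*\})\le C(K,\Delta)\,2^{-(t-T)}.$$

**Proof Sketch of Theorem 4.1.** The bulk fits one regression to all classes not yet recovered. The largest residuals of that fit come almost entirely from the farthest class. A component of very small height gains appreciable responsibility only at such residuals, so its M-step returns the regression vector of that class.

Without further structure, all probes would jump to the same class at once. The carrier prevents this. It has the same slope as the probes and a much greater height, so it takes their extreme data. Its own data are mixed and lie in a very thin slab, so its slope hardly moves.

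Meanwhile the leads grow geometrically (Proposition 3.2). When a lead reaches $1/V_\ell$, that probe extends far enough beyond the carrier to reach the extreme data (Proposition 3.3). It captures class $\ell$ in boundedly many steps (Proposition 3.4), and the bulk refits the rest (Proposition 3.5). The initial leads $e^{-A^j}$ are spaced so that one capture ends before the next begins. The full proof is in Appendix C.

## 5 Finite-sample Level Analysis

**Theorem 5.1 (Convergence at the Finite-sample Level).** Fix $K,\Delta$, then $A\ge A_0(\Delta)$, then $\Lambda\ge\Lambda_0(K,\Delta,A)$. There are $C,c>0$, depending only on these four numbers, such that the following holds.

Let $2\le k<K$, let Assumption 2.1 hold, and let $g$ satisfy (4) and be independent of the data. Suppose $\sigma^*\le c$ and $n\ge Cd$. With probability at least $1-Ce^{-cn}$, finite-sample EM started from (3) is well defined and satisfies
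$$d_H(\mathcal H^t,\{\theta_1^*,\dots,\theta_k^*\})\le C(2^{-t}+\sigma^*)\qquad\text{for all }t\ge T, \tag{7}$$
where $T$ is as in Theorem 4.1. In particular, EM converges to the exact regression vectors when $\sigma^*=0$.

**Proof Sketch of Theorem 5.1.** The population trajectory labels almost all data correctly within a number of steps independent of $d$. The sample iterates follow it for that long, and a local contraction then takes over. The contraction allows the spare components to do anything, including collapsing on a few samples or taking a class from another component. The proofs are in Appendix D.

**Proposition 5.2 (Tracking).** Fix $K,\Delta,A,\Lambda,T$ and $\epsilon>0$. Let $\gamma_j^t(x,z)$ be the responsibilities of noiseless population EM started from (3). There are $\delta,C,c>0$ such that for $n\ge Cd$ and $\sigma^*\le\delta$, the following holds with probability at least $1-Ce^{-cn}$. From every start within $\delta$ of (3), the sample responsibilities satisfy $\hat{\mathbb E}|\hat\gamma_j^t-\gamma_j^t|\le\epsilon$ for all $j$ and all $t\le T$.

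Put $p=\Delta/2K^2$. Component $j$ *holds* class $i$ at time $t$ if $\hat{\mathbb E}[\hat\gamma^t_j\mathbf 1_{z=i}]\ge p$. Let $\eta_t$ be the largest $\sigma_j^{t+1}$ among the components that hold a class at time $t$.

**Proposition 5.3 (Local Contraction).** There are $\epsilon_0,C,c>0$, depending only on $K,\Delta$, such that for $n\ge Cd$ and $\sigma^*\le c$, the following holds with probability at least $1-Ce^{-cn}$. For any EM run and any time $s$ with $\hat{\mathbb E}[1-\hat\gamma^s_{j(z)}]\le\epsilon_0$,
$$d_H(\mathcal H^{t+1},\{\theta_i^*\})+\eta_t\le C(2^{-(t-s)}+\sigma^*)\qquad\text{for all }t\ge s .$$

The scales in (3) need not be known if restarts are allowed.

**Corollary 5.4 (Random Restarts).** Draw the initial weights from any positive continuous density on the simplex. Draw i.i.d. triples $(\sigma_j,\rho_j,\rho_j')$ from any positive continuous density on $(0,\infty)^3$. Set $\theta_j=\rho_jg+\rho_j'g_j$, where $g$ and the $g_j$ are independent and uniform on the sphere.

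There are $C,c>0$, depending only on $K,\Delta$ and the two densities, such that the following holds under Assumption 2.1 when $2\le k<K$, $d\ge C$, $n\ge Cd$ and $\sigma^*\le c$. With probability at least $1-Ce^{-cn}$ over the sample, each start satisfies (7) with probability at least $c$.

**Remark 5.5 (Ties).** Equal weights violate Assumption 2.1, because the last two classes tie. For noiseless data with distinct norms $\|\theta_i^*\|$, all weights can still be covered. Mix in synthetic samples $(x,0)$ in a proportion close to one. Every subset of classes containing the synthetic one then has mean close to $0$. Assumption 2.1 holds for the enlarged mixture in order of decreasing norm, and Theorem 5.1 applies with $K\ge k+2$.

The assumption cannot simply be deleted. For the balanced pair $\pm\theta^*$ and $g\perp\theta^*$, reflection symmetry keeps every population slope orthogonal to $\theta^*$ forever.

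## 6 Conclusion

One run of ordinary EM, with one spare component and a data-independent start, learns almost every noiseless mixture of linear regressions from $O(d)$ samples. The initial weights and variances schedule the recovery, and the geometry of the mixture fixes its order. Three questions remain open: whether the constants can be made polynomial in $k$, whether symmetric mixtures can be handled with $O(\log d)$ further iterations, and when the customary balanced start succeeds.

# Appendix

- Appendix A collects lemmas on the M-step and on Gaussian integrals.
- Appendix B proves the one-step results of Section 3.
- Appendix C proves Theorem 4.1.
- Appendix D proves the finite-sample results.

Appendices A–C use the conventions of Section 3. There, $\{\|x\|>L\}$ contributes at most $e^{-cL^2}$ to any Gaussian moment. All masses of interest are at least $e^{-O(L)}$, so we call such contributions *negligible*.

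## A Lemmas: M-step, Slabs and Integrals

Say that component $j$ *sees class $i$ at level $\mu$* if $\mathbb E[\gamma_j\mathbf 1_{z=i}]\ge\mu$ and $\mathbb E[\gamma_j\mathbf 1_{z=i}xx^\top]\succeq\mu I$.

**Lemma A.1.** Suppose $j$ sees class $i$ at level $\mu$, and let $F=\mathbb E[\gamma_j\mathbf 1_{z\ne i}\|x\|^2]$. Then
$$\frac{\mu}{\pi_j^+}\|\theta_j^+-\theta_i^*\|^2\le(\sigma_j^+)^2\le\frac{CF}{\mu},\qquad\frac{\|\theta_j^+-\theta_i^*\|^2}{(\sigma_j^+)^2}\le\frac{F\pi_j^+}{\mu^2}.$$

*Proof.* For the lower bound, keep only class $i$ in the residual variance. For the upper bound, compare the minimizer $\theta_j^+$ with $\theta_i^*$. Finally, the normal equations read
$$\mathbb E[\gamma_j\mathbf 1_{z=i}xx^\top](\theta_j^+-\theta_i^*)=\mathbb E[\gamma_j\mathbf 1_{z\ne i}(y-\langle\theta_j^+,x\rangle)x].$$
By Cauchy–Schwarz, the right side has norm at most $\sigma_j^+\sqrt{\pi_j^+F}$. ∎

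**Lemma A.2.** In an admissible configuration, the following hold on class $i$ for $\|x\|\le2L$.

(i) $f_b\ge e^{-CL^2}$. If probe $i$ is locked, then $f_i/H_i-1$ is tiny.

(ii) There is a set $Z_i$ of tiny volume outside which $f_j\le e^{-L^3}$ for every locked probe $j\neq i$.

(iii) Suppose that $\gamma_j$ times the Gaussian density is at least $\mu$ on a ball of radius $e^{-o(L)}$, outside $Z_i$. Then $j$ sees class $i$ at level $\mu e^{-o(L)}$.

*Proof.* Part (i) follows from the definitions. For (ii), let $Z_i$ be the union of the slabs $|\langle\theta_i^*-\theta_j,x\rangle|\le\sqrt{\sigma_j}$, intersected with $\{\|x\|\le2L\}$. Their widths are tiny because $\|\theta_i^*-\theta_j\|\ge\Delta/2$. Outside them, $f_j\le\sigma_j^{-1}e^{-1/2\sigma_j}$. For (iii), given a unit vector $v$, a fixed fraction of any ball of radius $\rho$ has $|\langle v,x\rangle|\ge\rho/2$. The set $Z_i$ fills only a tiny fraction of the ball. ∎

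**Lemma A.3.** At stage $\ell$, if $H_\ell=e^{-hL+o(L)}$ with $h>0$, then
$$\pi_\ell^+\le e^{-hL/W_\ell+o(L)},\qquad\mathbb E[\gamma_\ell\mathbf 1_{z\ne\ell}\|x\|^2]\le e^{-hL/W_\ell'+o(L)}.$$

*Proof.* On a class $i\ge\ell$, use $\gamma_\ell\le(H_\ell/f_b)^\chi$ with $0<\chi\le1$. The function $(1+\|x\|^2)f_b^{-\chi}$ has bounded expectation whenever $\chi\|\theta_i^*-m_\ell\|^2/\tau_\ell^2$ has limit below $1$. Let $\chi$ increase to its supremum. On a class $i<\ell$ we have $f_i\ge1$, and hence $\gamma_\ell\le H_\ell$, for $\|x\|\le L$. ∎

**Lemma A.4.** Let $J_V(a)=\mathbb E(1+e^{a-Y^2/2})^{-1}$, where $Y\sim\mathcal N(0,V)$. Then $J_V(a)$ increases with $V$. Uniformly for $V$ in compact subsets of $(1,\infty)$,
$$J_V(a)\sim C_V\,a^{-1/2}e^{-a/V}\quad\text{as }a\to\infty,\qquad C_V>0 .$$

*Proof.* The integrand increases with $|Y|$, which gives monotonicity. Substituting $Y^2/2=a+w$ shows that $J_V(a)$ is a constant multiple of
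$$(Va)^{-1/2}e^{-a/V}\int_{-a}^\infty\frac{(1+w/a)^{-1/2}\,e^{-w/V}}{1+e^{-w}}\,dw .$$
The part with $w<-a/2$ is $O(ae^{-(1-1/V)a/2})$. Dominated convergence applies to the rest. ∎

**Coordinates near the parked components.** Take an admissible configuration. On class $i$ put
$$u=\frac{y-\langle Ag,x\rangle}{\sigma_0},\qquad x'=P_i^\perp x,\qquad Y=\frac{\langle\theta_i^*-\theta_b,x'\rangle}{\sigma_b}.$$
Then $x=x'+\sigma_0u\,\mathbf n_i/\|\theta_i^*-Ag\|$. Let $N$ be the Gaussian law of $x'$. Regularity gives $\operatorname{Var}Y\le\hat V$ for some $\hat V=\hat V(\Delta)\ge1$. At stage $\ell$, $\operatorname{Var}Y\to V_\ell$ on class $\ell$, and $\operatorname{Var}Y\le W_\ell'+o(1)$ on the classes $i>\ell$.

Let $R_i=\{|u|\le L^2,\ \|x'\|\le L\}$. On $R_i$, for the carrier and every parked probe $j$,
$$f_j=H_je^{-(1-\kappa_j)u^2/2}(1+O(\omega)),\qquad f_b=H_be^{-Y^2/2}(1+O(\omega)). \tag{8}$$
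The law of the data on $R_i$ is $\sigma_0a_i(1+O(\omega))\,du\,N(dx')$. Here $a_i=\pi_i^*\varphi(0)/\|\theta_i^*-Ag\|$, and $\varphi$ is the standard normal density.

For these $j$, the complement of $R_i$ contributes negligibly to $\mathbb E[\gamma_j(1+u^2+\|x\|^2)]$. Indeed $\sigma_0^{-2}=e^{o(L)}$, and for $\|x\|\le L$ and $|u|>L^2$ we have $\gamma_j\le f_j/f_b\le e^{-cL^4}$.

## B Proofs for the Population EM Updates

### B.1 Proof of Proposition 3.2

Set $\beta=1/(2+16\hat V)$ and $\kappa_*=\beta/2$. Let $j$ be the carrier or a probe as in (a) or (b). Define
$$\Gamma_i(u,x')=\frac{e^{-(1-\kappa_j)u^2/2}}{H_0e^{-u^2/2}+H_be^{-Y^2/2}+D_i}.$$

**Step 1: moments.** We claim that for every fixed polynomial $\phi$ of degree at most two,
$$\frac{\mathbb E[\gamma_j\phi(u,x)]}{H_j\sigma_0}=\sum_ia_i\int\phi(u,x')\,\Gamma_i\,du\,N(dx')+O(\omega). \tag{9}$$

Choose $\chi\in(\kappa,1/\hat V)$ in case (a), and $\chi\in(\kappa,1/V_\ell)$ in case (b). In case (b) the classes $i<\ell$ contribute tiny amounts to both sides, since $1/D_i$ is tiny, and we discard them. On every remaining class, $\chi\operatorname{Var}Y\le1-c$.

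The inequality $f_0+f_b\ge f_0^{1-\chi}f_b^\chi$ and (8) bound $\gamma_j/H_j$ on $R_i$ by
$$e^{O(\Lambda)}\exp\big(-(\chi-\kappa_j)u^2/2+\chi Y^2/2\big).$$
The same bound holds for $\Gamma_i$ everywhere. Hence the integrals in (9) converge absolutely and have size at most $e^{O(\Lambda)}$. Also, restricting either side to $R_i\cap\{\|x'\|^2\le\Lambda^{5/2}\}$ changes it by at most $e^{-c\Lambda^{5/2}}$.

On this smaller region $f_b\ge e^{-o(L)}$. So $Z_i$ contributes a tiny amount to each side, and parked or free probes, whose heights are tiny, change $\sum_lf_l$ by a tiny fraction. Outside $Z_i$, Lemma A.2 and (8) give $\gamma_j=H_j\Gamma_i(1+O(\omega))$. Since $x=x'+O(\omega)$ there, (9) follows.

**Step 2: slopes and weights.** If $D_i$ is bounded, then $\Gamma_i\ge c$ for $|u|\le1$. Two such classes $i,l$ give
$$\mathbb E[\gamma_jxx^\top]/(H_j\sigma_0)\succeq c(P_i^\perp+P_l^\perp)-O(\omega)I\succeq c'I .$$
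The last inequality holds because $\mathbf n_i$ and $\mathbf n_l$ are not parallel, even in the limit: by (4), $Ag$ stays away from the line through $\theta_i^*$ and $\theta_l^*$.

As $\Gamma_i$ is even in $u$, (9) gives $\mathbb E[\gamma_jux]=H_j\sigma_0\,O(\omega)$. Therefore
$$\theta_j^+-Ag=\sigma_0(\mathbb E\gamma_jxx^\top)^{-1}\mathbb E[\gamma_jux]=O(\omega\sigma_0).$$
The same bounds give $c\le\pi_j^+/(H_j\sigma_0)\le e^{O(\Lambda)}$.

**Step 3: variances.** For $s\ge0$ put
$$\psi_i=\frac{H_0e^{-s}}{H_0e^{-s}+H_be^{-Y^2/2}+D_i},\qquad\Psi(s)=\sum_ia_i\,\mathbb E\psi_i .$$
Let $v(\kappa)$ be the second moment of the probability density proportional to $e^{\kappa u^2/2}\Psi(u^2/2)$. By (9) and Step 2,
$$(\sigma_j^+)^2=\sigma_0^2\,(v(\kappa_j)+o(1)). \tag{10}$$

We show that $\beta\le-\Psi'/\Psi\le1$. Since $-\partial_s\psi_i=\psi_i(1-\psi_i)$, the upper bound is clear. The set $\{\psi_i\ge1/2\}$ is empty or has the form $\{|Y|\ge Y_0\}$, with $Y_0\ge1$ because $H_0\to0$. On the band $Y_0-1/Y_0\le|Y|<Y_0$ we have $1/4\le\psi_i<1/2$.

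Shifting $|Y|\ge Y_0$ toward zero by $1/Y_0$ multiplies its density by at least $e^{1/2\hat V}$. So the band has probability at least $\mathbb P(|Y|\ge Y_0)/2\hat V$, and
$$\mathbb E[\psi_i;\psi_i\ge\tfrac12]\le8\hat V\,\mathbb E[\psi_i;\psi_i<\tfrac12].$$
This yields $\mathbb E\psi_i(1-\psi_i)\ge\beta\,\mathbb E\psi_i$, as claimed.

For $0\le\kappa\le\kappa_*+o(1)$, the density defining $v(\kappa)$ thus lies between $ce^{-u^2/2}$ and $Ce^{-\beta u^2/5}$. Both $v$ and $v'=\operatorname{Var}(u^2)/2$ are then bounded above and below by positive constants depending only on $\beta$. By (10), the new lead is $1-v(0)/v(\kappa_j)+o(1)$, whose limit lies in $[\kappa/C_1,C_1\kappa]$ and is below $1$.

We also get $\sigma_0^+\asymp\sigma_0$ and $H_0^+\asymp\Psi(0)$. Now $\Psi(0)\ge cH_0$, and $\Psi(0)\to0$ by dominated convergence. Together with Step 2, this proves (a).

In case (b), class $\ell$ contributes $a_\ell J_{V_\ell+o(1)}(s+\log(H_b/H_0))$ to $\Psi(s)$. By Lemma A.4, the classes $i>\ell$ contribute a vanishing fraction of this, uniformly in $s$. So do the classes $i<\ell$, whose contributions are tiny multiples of $H_0e^{-s}$. Hence
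$$\Psi(s)/\Psi(0)\to e^{-s/V_\ell},\qquad\Psi(s)/\Psi(0)\le2e^{-s/(V_\ell+o(1))}.$$
It follows that $v(0)\to V_\ell$ and $v(\kappa_\ell)\to(1/V_\ell-\kappa)^{-1}$. The new lead tends to $1-V_\ell(1/V_\ell-\kappa)=V_\ell\kappa$. ∎

### B.2 Proof of Proposition 3.3

**Step 1: the data of the probe.** No probe is free, and $D_i=0$ for $i\ge\ell$. For these classes, let $\nu_i$ be the measure $G\,du\,N(dx')$ on $R_i$, where
$$G(u,Y)=\frac{e^{-(1-\kappa_\ell)u^2/2}}{\sum_{j\text{ parked}}H_je^{-(1-\kappa_j)u^2/2}+H_be^{-Y^2/2}}$$
and the sum includes the carrier. Write $|\nu_i|$ for its mass, which is at least $c$. By (8) and Lemma A.2, the measure $\gamma_\ell\,d\mathbb P$ is at most $(1+o(1))H_\ell\sigma_0a_i\nu_i$ on $R_i$, with equality outside $Z_i$.

The logarithm of the density of $\nu_i$ has gradient $O(L^2)$ in $(u,x')$. So that density is comparable to its maximum on some ball in $R_i$ whose radius in $x$ is $e^{-o(L)}$. This has two consequences. The set $Z_i$ carries a tiny fraction of $\nu_i$. By Lemma A.2(iii), the probe sees class $i$ at a level $e^{-o(L)}$ times its mass on that class.

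The function $G$ increases with $|Y|$, and $\operatorname{Var}Y$ is largest on class $\ell$. Since $G\le1/H_\ell$, the truncation $\|x'\|\le L$ is negligible. Hence $|\nu_i|\le(1+o(1))|\nu_\ell|$ for $i>\ell$. The mass on each class $i<\ell$ is a tiny multiple of $H_\ell$. Thus class $\ell$ supplies a fraction at least $c$ of $\pi_\ell^+$, and $\pi_\ell^+\ge cH_\ell\sigma_0$.

Comparing $\theta_\ell^+$ with $Ag$ gives $\sigma_\ell^+\le2\sigma_0L^2\le1$. Hence $H_\ell^+\ge e^{-L-o(L)}$. Lemma A.3 gives the upper bound on $\pi_\ell^+$.

**Step 2: the data spread out.** Put $M=J_{\operatorname{Var}Y}(\log(H_b/H_0))/H_0$, with the variance taken on class $\ell$. Lemma A.4 gives $M\to\infty$.

For bounded $u$, the carrier dominates the parked probes in the denominator of $G$. So the $u$-marginal of $\nu_\ell/M$ converges locally uniformly to $e^{(\kappa-1/V_\ell)u^2/2}\ge1$, which is not integrable. Hence $|u|\to\infty$ in probability under $\nu_\ell/|\nu_\ell|$, and $|\nu_\ell|\to\infty$. For fixed $U$, $\nu_\ell(|Y|\le U)$ is bounded because $\kappa<1$. So $|Y|\to\infty$ in probability as well.

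Take an orthonormal basis that begins with $\mathbf n_\ell$ and the unit vector $\tilde{\mathbf p}$ along $P_\ell^\perp(\theta_\ell^*-\theta_b)$. The measure $\nu_\ell$ is even in each coordinate. Up to the negligible truncation, it is standard Gaussian in all but the first two. Let $\mathbf e=\theta_\ell^*-\theta_\ell^+$. Keeping only class $\ell$ in the residual variance gives, for some $M'\to\infty$,
$$(\sigma_\ell^+)^2\ge M'\big(\sigma_0^2\langle\mathbf e,\mathbf n_\ell\rangle^2+\langle\mathbf e,\tilde{\mathbf p}\rangle^2\big)+c\|P_\ell^\perp\mathbf e\|^2 .$$
Removing $Z_\ell$ costs only a tiny multiple of $\|\mathbf e\|^2$, which has been absorbed. The vector $\tilde{\mathbf p}-\mathbf p_\ell$ tends to zero and is orthogonal to $\mathbf n_\ell$, and $\sigma_0^+\asymp\sigma_0$ by Proposition 3.2. So (6) holds after the step.

**Step 3: two cases.** Suppose the fraction of $\pi_\ell^+$ coming from other classes is tiny. Then Lemma A.1 with $\mu=e^{-o(L)}\pi_\ell^+$ shows that the probe becomes locked.

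Otherwise, along a subsequence, the probe sees both class $\ell$ and some class $i>\ell$ at level $e^{-o(L)}\pi_\ell^+$. The vector $\theta_\ell^+$ is at distance at least $\Delta/2$ from $\theta_\ell^*$ or from $\theta_i^*$. Lemma A.1 then gives $\sigma_\ell^+\ge e^{-o(L)}$. Thus $H_\ell^+$ is tiny and the probe is free. ∎

### B.3 Proof of Proposition 3.4

(a) Locked probes also satisfy (6). On class $\ell$, consider the ball of radius $\sigma_0^2$ centered at the point with
$$u=\sqrt{UL},\qquad x'=\sqrt{2hL/V_\ell}\;\mathbf p_\ell,$$
where $U$ is a large constant. On this ball:

- the Gaussian density is $e^{-hL/V_\ell+o(L)}$;
- $f_b=e^{-hL+o(L)}$;
- every parked component has $f_j\le e^{-hL}$, by (8) and the choice of $U$;
- $f_\ell=e^{-hL+o(L)}$, because (6) gives $|r_\ell|=o(\sigma_\ell\sqrt L)$.

So $\gamma_\ell\ge e^{-o(L)}$ outside $Z_\ell$, and the probe sees class $\ell$ at level $e^{-hL/V_\ell-o(L)}\ge e^{-hL}$. Lemmas A.1 and A.3, together with (5), give
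$$(\sigma_\ell^+)^2\le e^{-3\zeta hL+o(L)},\qquad\|\theta_\ell^+-\theta_\ell^*\|^2/(\sigma_\ell^+)^2\le e^{-2\zeta hL+o(L)}.$$
The probe is therefore locked, with the stated bounds.

For the last claim, suppose $\sigma_\ell\le\bar\sigma=e^{-sL+o(L)}$. If $\|x\|\le L$ and $|r_\ell|\ge L^2\bar\sigma$, then $f_\ell\le\bar\sigma^{-1}e^{-L^4/2}$, so $\gamma_\ell\le e^{-L^3}$. Comparing $\theta_\ell^+$ with $\theta_\ell$ gives $(\sigma_\ell^+)^2\le L^4\bar\sigma^2+e^{-cL^2}$.

(b) Components that are not locked have bounded heights. So on class $j$ we have $\gamma_j\ge e^{-o(L)}$ on the unit ball outside $Z_j$. The probe therefore sees its class at level $e^{-o(L)}$. By Lemma A.2(i) and (ii), the quantity $F$ of Lemma A.1 is tiny. That lemma shows that the probe stays locked, and $1/H_j^+=\sigma_j^+/\pi_j^+$ is tiny. ∎

### B.4 Proof of Proposition 3.5

On class $i$, restrict $x$ to a fixed ball and remove $Z_i$. There $f_b$ is bounded above and below, and all other components together contribute $D_i(1+o(1))+o(1)$. This gives both limits.

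If $\gamma_b\to1$ on two classes, then eventually $\pi_b^+\ge\Delta$ and $\mathbb E\gamma_bxx^\top\succeq\Delta I$. Since $\mathbb Ey^2\le\Delta^{-2}$, we get $\|\theta_b^+\|\le\Delta^{-2}$ and $(\sigma_b^+)^2\le\Delta^{-3}$. The two regression vectors are at least $\Delta$ apart, so $(\sigma_b^+)^2\ge\Delta^3/4$. ∎

## C Proof for the Population Level

**Proof of Theorem 4.1.** We first treat the claims up to time $t_k$. Suppose they fail for some $\epsilon$ along a sequence $\Lambda\to\infty$. It suffices to find a subsequence along which they hold. We prove by induction that there is a time $t_\ell\le A^\ell$ at which the configuration is at stage $\ell$ and probe $\ell$ is parked, with the leads of all probes $j\ge\ell$ at most $\kappa_*$ so far.

At time $0$, (3) is admissible, all floors vanish, and all leads are at most $e^{-A}$. For large $A$, Propositions 3.2(a) and 3.5 give the claim with $t_1=1$.

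Assume the claim for $\ell<k$. We follow the run as long as the leads of the probes $j>\ell$ are at most $\kappa_*$, and verify this condition in Step 4. During Steps 1 and 2, the floors of classes $\ell,\dots,k$ tend to zero. Propositions 3.2(a), 3.4(b) and 3.5 therefore keep the configuration at stage $\ell$.

**Step 1: waiting.** At time $t_\ell$, the lead of probe $\ell$ is at least $e^{-A^\ell}C_1^{-t_\ell}$. By Proposition 3.2(b) and (5), it grows by a factor $V_\ell\ge(1-3\zeta)^{-1}$ per step until it lies in $[1/V_\ell,1)$. This takes $O_\Delta(A^\ell)$ steps. Proposition 3.3 then applies.

**Step 2: capture.** While $H_\ell$ is tiny, write $H_\ell=e^{-hL+o(L)}$ along a subsequence. Just after the escape, $h\le1$ and $H_\ell\sigma_\ell\le e^{-L/W_\ell+o(L)}$. So either $h\ge1/2W_\ell$, or $\sigma_\ell\le e^{-L/3W_\ell}$ and the probe is already locked.

Put $s_0=\zeta/2W_\ell$. In both cases, Proposition 3.4(a) gives $\sigma_\ell^+\le e^{-s_0L+o(L)}$ at this step and at each later step of this phase. It also gives $\pi_\ell^+\ge e^{-hL}$. Each step therefore lowers $h$ by at least $s_0$. Within $1+1/s_0$ steps we reach a time $t'$, still at stage $\ell$, when the probe is locked and $H_\ell\ge e^{-o(L)}$.

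**Step 3: refitting.** Suppose $\ell\le k-2$. Classes $k-1$ and $k$ have zero floors, so the bulk stays regular and Proposition 3.2(a) still applies. Probe $\ell$ is mature at time $t'+1$. By Proposition 3.5, at time $t_{\ell+1}=t'+2$ the bulk is settled at $\ell+1$, and each probe $i\le\ell$ approaches $(\pi_i^*,\theta_i^*,0)$.

Suppose $\ell=k-1$. If $H_\ell\to\infty$ at time $t'$, Proposition 3.5 gives $\mathbb E[1-\gamma_{j(z)}]\to0$ at that time. Set $t_k=t'+1$.

Otherwise, pass to a subsequence on which $H_\ell$ is bounded. Two floors are then bounded, so the parked components remain parked at time $t'+1$. At time $t'$, $\gamma_b\ge c$ on the unit ball outside $Z_i$, for $i=k-1,k$. So the next bulk parameters are bounded, with weight and variance bounded away from zero. The probes $1,\dots,k-1$ are mature at time $t'+1$. The argument of B.4 now gives $\mathbb E[1-\gamma_{j(z)}]\to0$ at that time. Set $t_k=t'+2$.

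In either case, (2) shows that component $j(i)$ approaches $(\pi_i^*,\theta_i^*,0)$ at time $t_k$, for every $i$.

**Step 4: timing.** These steps end by time $C_2A^\ell$, where $C_2$ depends only on $\Delta$. Until then, every probe $j>\ell$ has lead at most
$$\exp\big(-A^{\ell+1}+C_2A^\ell\log C_1\big)\le e^{-A}\le\kappa_*,$$
provided $A\ge A_0(\Delta)$. Also $t_{\ell+1}\le C_2A^\ell\le A^{\ell+1}$. This closes the induction, with $T=C_2A^{k-1}$.

The geometric convergence after time $T$ follows by taking $\epsilon\le\epsilon_0$ and applying the proof of Proposition 5.3 with $\mathbb E$ in place of $\hat{\mathbb E}$. That proof uses only the class frequencies and the two inequalities of Lemma D.1, which also hold for expectations. ∎

## D Proofs for the Finite-sample Level

We use two standard facts [8, 17]. Fix $\epsilon>0$ and let $n\ge C(\epsilon)d$. Each of the following has probability at least $1-2e^{-c(\epsilon)n}$:

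- Empirical frequencies are uniformly within $\epsilon$ of probabilities over a given class of VC dimension $O(d)$.
- The empirical second-moment matrix of an $O(1)$-sub-Gaussian vector in $\mathbb R^{d+1}$ is within $\epsilon$ of its mean in operator norm.

**Lemma D.1.** Let $\xi=(x,\varepsilon)$, fix $m\in(0,1]$, and let $n\ge C(m)d$. With probability at least $1-Ce^{-c(m)n}$, for all unit vectors $v$ and all sample weights $w\in[0,1]^n$:

(a) if $\hat{\mathbb E}w\ge m$, then $\hat{\mathbb E}\,w\langle v,\xi\rangle^2\ge m^3/32$;

(b) if $\hat{\mathbb E}w\le m$, then $\hat{\mathbb E}\,w\langle v,\xi\rangle^2\le3\sqrt m$.

*Proof.* Write $s=\langle v,\xi\rangle$. The slab $\{|s|\le m/4\}$ has probability at most $m/4$. Slabs have VC dimension $O(d)$, so its frequency is at most $m/2$ for all $v$. This gives (a).

For (b), put $M=m^{-1/2}$. Then $ws^2\le wM+(s^2-M)_+$, and $\mathbb E(s^2-M)_+\le\mathbb Es^4/4M\le\sqrt m$. Since
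$$(s^2-M)_+=s^2-\int_0^M\mathbf 1\{s^2>a\}\,da,$$
the two facts above make its empirical mean uniformly accurate to within $\sqrt m$. ∎

We use the lemma for finitely many values of $m$, and we assume that every class has frequency at least $\Delta/2$. All responsibilities are positive, and by (a) no single regression fits the whole sample. So all iterates have positive variances and invertible design matrices.

### D.1 Proof of Proposition 5.2

After the reduction to $d=k+1$, the mixture and $g$ range over a compact set, and the population update is continuous. For $t\le T$, the population parameters $\Theta^t$ are therefore bounded, with $\pi_j^t,\sigma_j^t\ge c$ and $\mathbb E\gamma_j^txx^\top\succeq cI$. These bounds do not depend on $d$, since the last matrix equals $\pi_j^{t+1}I$ on the remaining directions.

Suppose the sample parameters at time $t$ are within $\delta$ of $\Theta^t$, and $\sigma^*\le\delta$. Let $\hat r_j$ be the sample residuals and $r_j$ the noiseless population residuals. Lemma D.1(b) with $m=1$ gives $\hat{\mathbb E}r_j^2\le C$ and $\hat{\mathbb E}(\hat r_j-r_j)^2\le C\delta^2$. Moreover,
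$$|\log\hat f_j-\log f_j|\le C\delta(1+r_j^2)+C|\hat r_j-r_j|\,(|\hat r_j|+|r_j|).$$
The responsibilities are Lipschitz functions of $(\log f_j)_j$. Hence $\hat{\mathbb E}|\hat\gamma_j^t-\gamma_j^t|\le C\delta$, and Lemma D.1(b) gives
$$\big\|\hat{\mathbb E}[(\hat\gamma_j^t-\gamma_j^t)\mathbf 1_{z=i}xx^\top]\big\|\le C\sqrt\delta .$$

The functions $\gamma_j^t$ do not depend on the sample. So with the stated probability, $\hat{\mathbb E}\gamma_j^t$ and $\hat{\mathbb E}[\gamma_j^t\mathbf 1_{z=i}xx^\top]$ are within $\delta$ of their means. The noise changes $\hat{\mathbb E}\hat\gamma_jyx$ and $\hat{\mathbb E}\hat\gamma_jy^2$ by $O(\delta)$. By (2) and the lower bounds above, the next sample parameters are within $C\sqrt\delta$ of $\Theta^{t+1}$. Choosing the tolerances backward from time $T$ completes the proof. ∎

### D.2 Proof of Proposition 5.3

We drop the hats on responsibilities. Constants $C$ depend only on $K,\Delta$. If $j$ holds class $i$ at time $t$, then Lemma D.1(a) gives
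$$\pi_j^{t+1}\ge p,\qquad\|\theta_j^{t+1}-\theta_i^*\|^2+(\sigma^*)^2\le32p^{-3}(\sigma_j^{t+1})^2. \tag{11}$$
Every class gives mass at least $\Delta/2K$ to some component, and every component with that much mass holds a class. Hence $d_H(\mathcal H^{t+1},\{\theta_i^*\})\le C\eta_t$, and it remains to bound $\eta_t$.

**Step 1: contraction.** We claim that for some $\eta_*>0$,
$$\eta_t\le\eta_*\quad\Longrightarrow\quad\eta_{t+1}\le\eta_t/2+C\sigma^*. \tag{12}$$
Write $\eta=\eta_t$, and use the parameters and responsibilities of time $t+1$. For each class $i$, choose a component $o(i)$ that held it at time $t$. Put $Q=r_{o(z)}^2/2\sigma_{o(z)}^2$. By (11), on class $i$ we have $Q=\langle v_i,\xi\rangle^2$ with $\|v_i\|\le C$. Every component $l$ satisfies
$$\gamma_l\le\frac{f_l}{f_{o(z)}}\le\frac{\eta}{p\,\sigma_l}\exp\Big(Q-\frac{r_l^2}{2\sigma_l^2}\Big). \tag{13}$$

Let $l$ hold class $i$ at time $t+1$. Since $\hat{\mathbb E}Q\le C$, the set $\{Q>C'\}$ has frequency at most $p/2$ for a suitable $C'$. Averaging (13) over its complement gives $\sigma_l\le C\eta$. Taking logarithms in (13) and using $\sigma_l^2\log(\eta/p\sigma_l)\le\eta^2/p^2$, we obtain
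$$r_l^2\le C\eta^2\big(1+Q+\log(1/\gamma_l)\big).$$
Now use Lemma D.1(b) and $\gamma\log(1/\gamma)\le\sqrt\gamma$. For every set $S$ of samples,
$$\hat{\mathbb E}[\gamma_l\mathbf 1_S]\le m\quad\Longrightarrow\quad\hat{\mathbb E}[\gamma_l\mathbf 1_Sr_l^2]\le C\eta^2\sqrt m . \tag{14}$$

Taking $m=1$ and applying Lemma D.1(a) gives $\|\theta_l-\theta_i^*\|\le C\eta$. Next fix a small $m$. If $l$ had mass at least $m/K$ on another class $i'$, the same argument would give $\|\theta_l-\theta_{i'}^*\|\le C(m)\eta$. For $\eta_*$ small in terms of $m$, this contradicts $\|\theta_i^*-\theta_{i'}^*\|\ge\Delta$.

Thus $\hat{\mathbb E}[\gamma_l\mathbf 1_{z\ne i}]\le m$. Compare $\theta_l^+$ with $\theta_i^*$, and apply (14) and Lemma D.1(b):
$$p(\sigma_l^+)^2\le3(\sigma^*)^2+2\hat{\mathbb E}\big[\gamma_l\mathbf 1_{z\ne i}\big(r_l^2+\langle\theta_l-\theta_i^*,x\rangle^2\big)\big]\le3(\sigma^*)^2+C\eta^2\sqrt m .$$
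The last constant does not depend on $m$. Choosing $m$ small, and then $\eta_*$, proves (12).

**Step 2: entry.** Let $\epsilon_0<p$ and $\hat{\mathbb E}[1-\gamma_{j(z)}^s]\le\epsilon_0$. At time $s$, only $j(i)$ holds class $i$, and its mass on other classes is at most $\epsilon_0$. Comparison with $\theta_i^*$ and Lemma D.1(b) give
$$p\eta_s^2\le C\big((\sigma^*)^2+\sqrt{\epsilon_0}\big).$$
For small $\epsilon_0$ and $\sigma^*$, we have $\eta_s\le\eta_*$, and (12) preserves this bound. Iterating (12) finishes the proof. ∎

### D.3 Proofs of Theorem 5.1 and Corollary 5.4

Apply Theorem 4.1 with $\epsilon=\epsilon_0/3$, and let $s=t_k-1$. The constant $\epsilon_0$ does not depend on $\Lambda$, so this determines $\Lambda_0$. The time $s$ does not depend on the sample. By Hoeffding's inequality, the population responsibilities satisfy $\hat{\mathbb E}[1-\gamma_{j(z)}^s]\le2\epsilon_0/3$ with probability at least $1-e^{-cn}$.

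Proposition 5.2 with tolerance $\epsilon_0/3K$ then gives $\hat{\mathbb E}[1-\hat\gamma_{j(z)}^s]\le\epsilon_0$. Proposition 5.3 yields (7), simultaneously for all starts within $\delta$ of (3). This proves Theorem 5.1.

For Corollary 5.4, fix $A=A_0$ and $\Lambda=\Lambda_0$. Since $\mathbb E\|Pg\|^2\le k/d$, condition (4) has probability at least $1/2$ when $d\ge2KA^2$. By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-cn}$ over the sample, the preceding conclusion holds for a set of directions $g$ of measure at least $1/4$.

Independently of $g$, there is a probability $c>0$ that the weights and variances are close to those in (3), that $\rho_b$ and all $\rho_j'$ are close to $0$, and that every other $\rho_j$ is close to $A$. This probability does not depend on $d$. On that event, the start is within $\delta$ of (3). ∎
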